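# Nearly smallest complete descriptions of the single arc design set with set-ups and constant capacities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the convex hull $P$ of the single arc design set with set-ups, in which $n$ flows of common capacity $c$ share at most $U$ batches of size $d$. The data are integers with $c<d<nc$, $c\nmid d$ and $U\le\lceil nc/d\rceil$. Agra, Doostmohammadi and Louveaux described $P$ in the original variables when $n\le 2\lfloor d/c\rfloor$, and by an extended formulation of size $O(nU)$ in general.

For every such instance we determine, within a factor $O(\log n)$, the size of a smallest complete linear description of $P$ when additional variables are allowed. Let $h$ be the number of indices $u\le U$ at which $ud \bmod c$ reaches a new minimum or maximum. We give an explicit description of size $O(nh\log n)$ and prove that every description needs at least $nh/20$ inequalities. It follows that size $O(n\log^3 n)$ suffices on average over $d \bmod c$, while some instances need size $\Omega(n^2)$.

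*Keywords:* Mixed integer programming; Convex hull; Extended formulations; Extension complexity

## 1. Introduction

This paper concerns the set

$$X=\Big\{(x,z,y)\in\mathbb R^n_+\times\{0,1\}^n\times\{0,\dots,U\}\ \Big|\ \sum_{j\in N}x_j\le dy,\ \ x_j\le cz_j,\ z_j\le y,\ j\in N\Big\}$$

and its convex hull $P$, where $N=\{1,\dots,n\}$. Throughout, $c,d,U$ are integers, $0<c<d<nc$, $c$ does not divide $d$, and $1\le U\le\lceil nc/d\rceil$. In particular, $n\ge2$ and $U\le n$.

This is the constant capacity case of a set introduced by Agra, Doostmohammadi and Louveaux [3] as a relaxation of lot-sizing and inventory-routing models. Fixing $y$ gives the single node fixed-charge set of Padberg, Van Roy and Wolsey [12]. Fixing $z$ leads to the single arc design set of Magnanti, Mirchandani and Vachani [11]. Agra and Doostmohammadi [2] described $P$ for $U=1$. For larger $U$, two complete descriptions are given in [3].

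**Proposition 1.1** ([3, Theorems 3.4 and 3.3]).

*(i) If $n\le2\lfloor d/c\rfloor$, then $P$ is described by the trivial inequalities and two explicit families, of residual capacity type and of flow cover type.*

*(ii) For every $n$, $P$ has an extended formulation with $O(nU)$ variables and constraints.*

The hypothesis of (i) forces $U\le2$. The formulation in (ii) copies all variables once for each value of $y$, so its size can be quadratic in $n$. We ask how small a complete description can be.

An *extended formulation* of a polytope $Q$ is a linear system whose solution set projects onto $Q$. Its *size* is its number of inequalities, and $\operatorname{xc}(Q)$ is the least possible size. We call the values of $y$ *levels*, and write

$$k_u=\lfloor ud/c\rfloor,\qquad r_u=ud-ck_u .$$

An integer $u\ge1$ is an *upper record* if $r_u>r_{u'}$ for all $1\le u'<u$. It is a *lower record* if $r_u<r_{u'}$ for all such $u'$. Let $h$ be the number of $u\in\{1,\dots,U\}$ that are records of at least one kind. Our main result (Theorems 3.1 and 4.1) is that, with absolute constants,

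$$\frac{nh}{20}\ \le\ \operatorname{xc}(P)\ \le\ O(nh\log n). \tag{1}$$

For example, if $c=13$ and $d=21$, the residues are $8,3,11,6,1,9,4,12,7,2,10,5,0,\dots$ and the records are $1,2,3,5,8,13$. So $h\le 6$ for every $U$. In general, the mean of $h$ over the nonzero values of $d\bmod c$ is $O(\log^2U)$ for $U\ge2$.

We write $a^+=\max\{a,0\}$, $\chi^T$ for the incidence vector of $T\subseteq N$, $e_i=\chi^{\{i\}}$, and $\mathbf 1_k=\chi^{\{1,\dots,k\}}$. The convex hull of the coordinate permutations of $\bar v\in\mathbb R^n$ is denoted by $\operatorname{Perm}(\bar v)$. Two known constructions are needed.

**Proposition 1.2** (Balas [5]). *If nonempty polytopes $Q_i$ have extended formulations of sizes $f_i$, then the disjunctive formulation of $\operatorname{conv}(\bigcup_iQ_i)$ has size at most $\sum_i(f_i+1)$. It uses one copy of the variables of each formulation and one multiplier for each $i$.*

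**Proposition 1.3** (Goemans [7]; Kaibel and Pashkovich [9, Proposition 5]; both use the sorting networks of [4]). *There is a linear system in $v,\bar v\in\mathbb R^n$ and further variables, with $O(n\log n)$ variables and constraints, such that for every nonincreasing $\bar v$ the feasible vectors $v$ are exactly those of $\operatorname{Perm}(\bar v)$.*

Kim, Tawarmalani and Richard [10] use Proposition 1.3 to convexify sets that are invariant under independent permutations of blocks of variables. Their theorem does not apply to $X$, where $x$ and $z$ must be permuted together. Conforti, Di Summa and Faenza [6] prove that Balas' construction is optimal in another sense, namely in its number of additional variables for certain pairs of polytopes. Recursions of Euclidean type, like ours in Section 2, are used for two-variable knapsacks in [8], and such knapsacks underlie the description of the integer single node flow set in [1]. Our lower bound uses the rectangle covering method of Yannakakis [15].

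Section 2 groups the levels into $O(h)$ classes. Section 3 builds one system of size $O(n\log n)$ for each class. Section 4 proves the lower bound, and Section 5 evaluates (1) in the worst case and on average. Three proofs are placed in the Appendix.

## 2. Extreme points and records

Let $P^+$ be the convex hull of the points of $X$ with $y\ge1$. Let $V$ be the largest $u\le U$ with $ud<nc$, so that $V\ge1$ and $k_V\le n-1$. For $1\le u\le V$, $i\in N$ and $T\subseteq N\setminus\{i\}$ with $|T|=k_u$, define the *saturated point*

$$p(T,i,u)=(c\chi^T+r_ue_i,\ \chi^T+e_i,\ u)\in X.$$

It satisfies $\sum_jx_j=dy$. Part (i) below is a form of [3, Proposition 2.2].

**Proposition 2.1.** *(i) A nonzero extreme point of $P$ has $y=u\ge1$ and is of one of two types:*

*(a) $x=c\chi^T$ and $z\ge\chi^T$, with $|T|\le k_u$;*

*(b) a saturated point with $r_u>0$, possibly with further components of $z$ raised to $1$.*

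*(ii) A point of $P^+$ stays in $P^+$ if some $z_j$ is increased to a value at most $1$, or if a pair $(x_j,z_j)$ is multiplied by a number in $[0,1]$.*

*Proof.* (i) The vector $x$ is a vertex of $\{x\mid 0\le x\le cz,\ \sum_jx_j\le du\}$. Hence at most one component lies strictly between its bounds, and if one does, then $\sum_jx_j=du$.

(ii) Setting $z_j=1$, or setting $x_j=z_j=0$, is an affine map of $P^+$ into itself. Take a convex combination of the point and its image. □

The records are generated by the subtractive Euclidean algorithm. Start with $(a_1,b_1,A_1,B_1)=(1,1,r_1,c-r_1)$. While $A_s>0$, put

$$(a_{s+1},b_{s+1},A_{s+1},B_{s+1})=\begin{cases}(a_s+b_s,\ b_s,\ A_s-B_s,\ B_s),& A_s\ge B_s,\\ (a_s,\ a_s+b_s,\ A_s,\ B_s-A_s),& A_s<B_s.\end{cases}$$

The next lemma collects classical facts related to the three-distance theorem [13].

**Lemma 2.1.** *Let $(a,b,A,B)=(a_s,b_s,A_s,B_s)$.*

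*(i) We have $\gcd(a,b)=1$, $aB+bA=c$, $r_a=A$ and $r_b=c-B$. If $A=0$, the residues have period $a$, and they and $c$ are multiples of $B$.*

*(ii) If $0<u'-u<a+b$, then $|r_{u'}-r_u|\ge\min\{A,B\}$. If $0<u'-u<\min\{a,b\}$, then $|r_{u'}-r_u|\ge A+B$.*

*(iii) If $A>0$, any $a+b$ consecutive integers include one with residue at most $\max\{A,B\}$ and one with residue at least $c-\max\{A,B\}$.*

*(iv) The records are exactly the numbers $u_s=\max\{a_s,b_s\}$. With $u_0=0$, the differences $u_{s+1}-u_s$ are nondecreasing, and they equal $\min\{a_s,b_s\}$ for $s\ge1$.*

Let $Y=\{u\in\{1,\dots,V\}\mid r_u>0\}$. For a nonempty set $W\subseteq Y$, write $\underline r$ and $\bar r$ for the least and greatest residue of a level in $W$. These residues can be encoded with $O(\log(U+1))$ binary digits, however large $c$ is.

**Lemma 2.2.** *For every nonempty $W\subseteq Y$ there are numbers $\omega_1,\dots,\omega_q\ge0$, with $q\le2\lceil\log_2(U+1)\rceil$, and digits $\varepsilon_{ut}\in\{0,1\}$ such that*

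$$\sum_{t=1}^q\omega_t=\bar r-\underline r,\qquad r_u=\underline r+\sum_{t=1}^q\omega_t\varepsilon_{ut},\quad u\in W. \tag{2}$$

Both lemmas are proved in the Appendix.

**Definition 2.1.** A nonempty set $W\subseteq Y$ is *sparse* if $|W|=1$, or if there is an integer $\Delta\ge1$ such that:

(S1) distinct elements of $W$ differ by at least $18\Delta$;

(S2) any $\Delta$ consecutive integers include one with residue at most $\underline r$ and one with residue at least $\bar r$.

**Proposition 2.2.** *$Y$ can be partitioned into at most $38h$ sparse sets.*

*Proof.* Let $\bar s\le h$ be the number of records in $\{1,\dots,V\}$. Put $\|u\|=\min\{r_u,c-r_u\}$ and $E_s=A_s+B_s$. Then

$$E_1=c,\qquad E_{s+1}=\max\{A_s,B_s\},\qquad E_s-E_{s+1}=\min\{A_s,B_s\}.$$

Partition $Y$ into the sets

$$Z_s=\{u\in Y\mid E_{s+1}\le\|u\|<E_s\},\quad 1\le s<\bar s,\qquad Z_{\bar s}=\{u\in Y\mid \|u\|<E_{\bar s}\}.$$

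Split each of them into two parts, according to whether $r_u\le c/2$.

Let $s<\bar s$ and $\Delta=a_s+b_s$. Within one part of $Z_s$, residues differ by less than $\min\{A_s,B_s\}$. By Lemma 2.1(ii), the levels differ by at least $\Delta$. List them in increasing order and distribute them cyclically among $18$ sets. These sets satisfy (S1). Their residues lie in $[E_{s+1},c-E_{s+1}]$, so Lemma 2.1(iii) gives (S2).

If $A_{\bar s}=0$, then $Z_{\bar s}$ is empty by Lemma 2.1(i). Otherwise, let $e=\min\{a_{\bar s},b_{\bar s}\}$. Levels in one part of $Z_{\bar s}$ differ by at least $e$, by Lemma 2.1(ii). Also $V<u_{\bar s+1}\le(\bar s+1)e$, by Lemma 2.1(iv). Thus $|Z_{\bar s}|\le2(\bar s+1)$, and we split $Z_{\bar s}$ into singletons.

The number of nonempty sets is at most $36(\bar s-1)+2(\bar s+1)\le38h$. □

## 3. A complete description of size $O(nh\log n)$

We cover the two types of extreme points separately.

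### 3.1. Points without a partial flow

Let $R_0$ be the set of $(x,z,y)$ for which there are $v$ and $\lambda\ge0$ with

$$\sum_{u=1}^U\lambda_u=1,\quad y=\sum_{u=1}^Uu\lambda_u,\quad v\in\operatorname{Perm}\Big(\sum_{u=1}^U\lambda_u\mathbf 1_{\min\{k_u,n\}}\Big),\quad 0\le x\le cv,\quad x\le cz,\quad z\le\mathbf 1_n.$$

**Proposition 3.1.** *$R_0$ contains the extreme points of type (a), and $R_0\subseteq P$.*

*Proof.* For a point of type (a), take $\lambda_u=1$ and $v=\chi^{T'}$, where $T'\supseteq T$ has $\min\{k_u,n\}$ elements.

For any solution of the system, $(cv,v,y)$ is a convex combination of points $(c\chi^{T'},\chi^{T'},u)$ with $|T'|=\min\{k_u,n\}$, so it lies in $P^+$. Proposition 2.1(ii) gives first $(x,x/c,y)\in P^+$ and then $(x,z,y)\in P^+$. □

### 3.2. Points with a partial flow

Fix a sparse set $W$ and an encoding (2). In the system below, $\lambda_u$ selects the level, $v_j$ indicates that flow $j$ is full, and $\pi_j$ indicates that it is partial. The variables $\pi_{jt}$ hold the digits of the partial flow, in the spirit of the logarithmic encodings of [14], although here all variables are continuous. Let $R_W$ be the projection onto $(x,z,y)$ of

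$$\lambda\ge0,\qquad\sum_{u\in W}\lambda_u=1,\qquad y=\sum_{u\in W}u\lambda_u, \tag{3}$$

$$v\in\operatorname{Perm}\Big(\sum_{u\in W}\lambda_u\mathbf 1_{k_u}\Big),\qquad v+\pi\in\operatorname{Perm}\Big(\sum_{u\in W}\lambda_u\mathbf 1_{k_u+1}\Big), \tag{4}$$

$$\pi\ge0,\qquad 0\le\pi_{jt}\le\pi_j,\quad j\in N,\ t=1,\dots,q, \tag{5}$$

$$\sum_{j\in N}\pi_{jt}=\sum_{u\in W}\varepsilon_{ut}\lambda_u,\quad t=1,\dots,q, \tag{6}$$

$$x_j=cv_j+\underline r\,\pi_j+\sum_{t=1}^q\omega_t\pi_{jt},\qquad v_j+\pi_j\le z_j\le1,\quad j\in N. \tag{7}$$

**Proposition 3.2.** *If $W$ is sparse, then $R_W\subseteq P$.*

This is the main step, and its proof is in the Appendix. The system links the partial flow to the level only through the sums (6), so we do not claim that it describes the hull of the points with $y\in W$. Instead, the proof uses the levels outside $W$. They force every valid inequality to have enough slack, at all levels of $W$ but one, to absorb the error of the relaxation.

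**Theorem 3.1.** *Let $\mathcal W$ be the partition of Proposition 2.2. Then*

$$P=\operatorname{conv}\Big(\{0\}\cup R_0\cup\bigcup_{W\in\mathcal W}R_W\Big).$$

*This gives an extended formulation of $P$ with $O(nh\log n)$ variables and constraints.*

*Proof.* The right-hand side is contained in $P$ by Propositions 3.1 and 3.2. It contains the origin and the extreme points of type (a).

Consider an extreme point of type (b), arising from $p(T,i,u)$, and let $W\in\mathcal W$ contain $u$. The point satisfies (3)–(7) with $\lambda_u=1$, $v=\chi^T$, $\pi=e_i$ and $\pi_{jt}=\varepsilon_{ut}\pi_j$. This proves the equality.

Every argument of $\operatorname{Perm}$ above is nonincreasing and linear in $\lambda$. By Proposition 1.3, Lemma 2.2 and $U\le n$, each of the polytopes $R_0$ and $R_W$ has a formulation with $O(n\log n)$ variables and constraints. Now apply Proposition 1.2. □

## 4. A lower bound for all descriptions

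We show that each record of a given kind forces $\Omega(n)$ inequalities.

**Proposition 4.1.** *Let $1=\nu_1<\dots<\nu_\ell$ be the first $\ell$ upper records, or the first $\ell$ lower records. If $\nu_\ell\le U$, $r_{\nu_\ell}>0$ and $k_{\nu_\ell}\le n/2$, then $\operatorname{xc}(P)\ge n(\ell-1)/4$.*

*Proof.* After a zero residue the sequence repeats, and no further record occurs. Hence $r_u>0$ for $1\le u\le\nu_\ell$.

Let $J=\{j\in N\mid j>n/2\}$, and let $F$ be the face of $P$ given by

$$\sum_{j\in N}x_j=dy,\qquad z_1=1,\qquad x_j=cz_j,\quad j\notin J.$$

For $i\in J$ and $1\le t\le\ell$, it contains the point $p^{i,t}=p(\{1,\dots,k_{\nu_t}\},i,\nu_t)$.

For $S\subseteq J$ and $2\le t\le\ell$, write $k=k_{\nu_t}$, $r=r_{\nu_t}$, $r'=r_{\nu_{t-1}}$, and define

$$\Phi_{S,t}=nc\Big(\sum_{j>k}z_j-1\Big)+z_k-\sum_{j\in J\setminus S}\frac{x_j-r'z_j}{r-r'} .$$

We claim that $\Phi_{S,t}\ge0$ on $F$. It suffices to consider a point of $X\cap F$. Such a point has $y\ge1$. Put $T=\{j\le k\mid z_j=1\}$.

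*Case 1: $\sum_{j>k}z_j=0$.* Then $dy=c|T|\le ck$, so $y\le\nu_t$ and $r_y=0$. This is impossible.

*Case 2: $\sum_{j>k}z_j\ge2$.* Each term of the last sum in $\Phi_{S,t}$ has absolute value at most $c$, so $\Phi_{S,t}\ge0$.

*Case 3: exactly one $i>k$ has $z_i=1$.* If $i\notin J\setminus S$, then $\Phi_{S,t}=z_k\ge0$. Suppose that $i\in J\setminus S$. From $dy=c|T|+x_i\le ck+c<d(\nu_t+1)$ we get $y\le\nu_t$. Since $r_y>0$, we have $x_i=r_y$ and $|T|=k_y$. If $y=\nu_t$, then $z_k=1$ and $\Phi_{S,t}=0$. If $y<\nu_t$, then $(r_y-r')/(r-r')\le0$, because $\nu_{t-1}$ and $\nu_t$ are consecutive records of the same kind. The claim follows.

Since $k_u$ is strictly increasing in $u$, substitution gives

$$\Phi_{S,t}(p^{i,t'})=\begin{cases}0,& i\in S,\ t'<t,\\ 1,& i\in S,\ t'=t,\\ 0,& i\in J\setminus S,\ t'=t.\end{cases} \tag{8}$$

Now take an extended formulation of $P$ with $f$ inequalities. Adding equations turns it into a formulation of $F$. Choose a lift of each $p^{i,t}$, and let $s_e(i,t)\ge0$ be its slack in inequality $e$.

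By Farkas' lemma, on the lifted face $\Phi_{S,t}$ equals a nonnegative constant plus a combination of the slacks with multipliers $\mu_e(S,t)\ge0$. The constant is zero, because $\Phi_{S,t}$ vanishes at some point by (8).

Consider a triple $(i,t,S)$ with $i\in S\subseteq J$ and $2\le t\le\ell$. By (8), some inequality $e$ has $\mu_e(S,t)>0$ and $s_e(i,t)>0$. Assign the triple to one such $e$.

Fix $e$. For $j\in J$, let $t_j$ be the least $t$ with $s_e(j,t)>0$, or $\infty$ if there is none. If $(i,t,S)$ is assigned to $e$, the zeros in (8) imply

$$t=t_i,\qquad j\notin S\ \text{ if }t_j<t_i,\qquad j\in S\ \text{ if }t_j=t_i .$$

Order $J$ by nondecreasing $t_j$. If $i$ is in position $m$, then $t$ is determined, and so is membership in $S$ for at least $m$ elements. Therefore $e$ receives at most $\sum_{m\ge1}2^{|J|-m}=2^{|J|}$ triples.

There are $|J|(\ell-1)2^{|J|-1}$ triples in all. Hence $f\ge|J|(\ell-1)/2\ge n(\ell-1)/4$. □

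**Theorem 4.1.** $\operatorname{xc}(P)\ge nh/20$.

*Proof.* The points $0$, $(0,0,1)$, $(0,e_j,1)$ and $(ce_j,e_j,1)$ show that $\dim P=2n+1$. Hence $\operatorname{xc}(P)\ge2n$, which settles the case $h\le40$.

Let $h>40$. Put $U'=\lfloor nc/(2d)\rfloor$, so that $U\le2U'+2$ and $k_u\le n/2$ for $u\le U'$. Let $h'$ be the number of records not exceeding $\min\{U,U'\}$. Then $h\le2h'+2$. Otherwise $u_{h'+1}>U'$, and Lemma 2.1(iv) gives the contradiction

$$U\ge u_{2h'+3}>u_{2h'+2}\ge2u_{h'+1}\ge2U'+2.$$

From these $h'$ records discard level $1$, and discard the last one if its residue is zero. At least $(h'-2)/2\ge(h-6)/4$ of the remaining records are of the same kind. Proposition 4.1, applied to them and level $1$, gives $\operatorname{xc}(P)\ge n(h-6)/16\ge nh/20$. □

## 5. Worst-case and average size

The bound $O(nU)$ of [3] cannot be lowered uniformly over all instances.

**Corollary 5.1.** *If $d\equiv\pm1\pmod c$ and $U<c$, then $\operatorname{xc}(P)=\Theta(nU)$. In particular, $\operatorname{xc}(P)=\Theta(n^2)$ for $c=n+1$, $d=n+2$ and $U=n$.*

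*Proof.* The sequence $r_1,\dots,r_U$ is strictly monotone, so $h=U$. Combine Theorem 4.1 with Proposition 1.1(ii). □

For most data, however, the factor $U$ can be replaced by a polylogarithmic one.

**Corollary 5.2.** *(i) If $c/\gcd(c,d)$ is bounded, then $\operatorname{xc}(P)=O(n\log n)$.*

*(ii) Fix integers $n$, $c\ge2$, $U\ge2$ and $k\ge1$ such that the standing assumptions hold for all $d$ with $kc<d<(k+1)c$. Over these $d$, the mean of $h$ is $O(\log^2U)$ and the mean of $\operatorname{xc}(P)$ is $O(n\log n\log^2U)$. The constants are absolute.*

*Proof.* (i) Records have distinct residues, so $h\le c/\gcd(c,d)$.

(ii) By Theorem 3.1 it suffices to show that $\sum_dh=O(c\log^2U)$.

Suppose first that $c\le U^2$. The pairs $(A_s,B_s)$ are the successive results of the subtractive Euclidean algorithm applied to $(r_1,c)$. So $h$ is at most the sum of the partial quotients of $r_1/c$. Yao and Knuth [16] proved that the partial quotients of all fractions $r/c$, $1\le r\le c$, add up to $(6/\pi^2+o(1))\,c\ln^2c$. This gives the bound.

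Suppose now that $c>U^2$. By Lemma 2.1, each record at most $U$ has its own quadruple, with $a,b\le U$, $\gcd(a,b)=1$ and $aB+bA=c$. The quadruple determines $d$, since $ad\equiv A$ and $bd\equiv-B \pmod c$. For fixed coprime $a,b\le U$, the equation has at most $c/(ab)+1\le2c/(ab)$ nonnegative integer solutions $(A,B)$. Summing over $a$ and $b$ gives $O(c\log^2U)$. □

**Remark 5.1.** The authors of [3] also propose studying the set without the constraints $z_j\le y$. Both bounds in (1) hold for its convex hull. In Theorem 3.1, replace $\{0\}$ by $\{(0,z,0)\mid0\le z\le\mathbf 1_n\}$. In Proposition 4.1, the face $F$ is unchanged, because $x_1=c$ already forces $y\ge1$.

## 6. Conclusions and future research

For constant capacities, the size of a smallest complete linear description of $P$ is governed by the number $h$ of record residues. The description in Theorem 3.1 needs no restriction such as $n\le2\lfloor d/c\rfloor$, and it is within a factor $O(\log n)$ of the smallest one for every instance. It uses additional variables and does not list the facets in the original space.

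We do not know whether the logarithmic gap in (1) can be closed. The constants in our construction are large, so a computationally useful version remains to be found. It would also be of interest to find the analogue of $h$ when the flows have several distinct capacities.

## 7. Appendix

*Proof of Lemma 2.1.* The lattice $\mathcal L=\{(u,\rho)\in\mathbb Z^2\mid\rho\equiv ud \pmod c\}$ has determinant $c$. By induction on $s$, we have $0\le A<c$, $0<B<c$, $\gcd(a,b)=1$, $aB+bA=c$, and $(a,A),(b,-B)\in\mathcal L$. These two vectors therefore form a basis of $\mathcal L$, and (i) follows.

Write a vector of $\mathcal L$ as $(u,\rho)=p(a,A)+p'(b,-B)$ with integers $p,p'$. If $0<u<a+b$, exactly one of $p,p'$ is positive. Hence

$$\rho\ge A\quad\text{or}\quad\rho\le-B. \tag{9}$$

If moreover $u<\min\{a,b\}$, the other coefficient is negative, and $|\rho|\ge A+B$. Applying this to $(u'-u,\,r_{u'}-r_u)$ proves (ii).

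For (iii), let $u$ have the largest residue among the given integers. One of $u+a$ and $u-b$ is also among them. Its residue is congruent to $r_u+D$ for some $D\in\{A,B\}$. Maximality forces $r_u\ge c-D$, and that other residue is then $r_u+D-c<D$.

For (iv), apply (9) to $(u,r_u)$ and $(u,r_u-c)$. This gives $r_a\le r_u\le r_b$ for $0<u<a+b$, so no record lies strictly between $u_s$ and $a+b$. If $A>0$, then $u_{s+1}=a+b$ has residue $A-B<r_a$ or $c-B+A>r_b$, so it is a record. If $A=0$, periodicity excludes later records. Finally, $u_{s+1}-u_s=\min\{a_s,b_s\}\ge1$, and this is nondecreasing in $s$. □

*Proof of Lemma 2.2.* Take the last quadruple $(a,b,A,B)$ with $\max\{a,b\}\le V$. Either $a+b>V$ or $A=0$. In both cases, every residue of a level in $W$ occurs on $\{0,\dots,a+b-1\}$.

Walk through this set from $0$, each time taking whichever of the steps $+a$ and $-b$ stays in the set. This is addition of $a$ modulo $a+b$. The walk thus visits every element, and returns to $0$ after $b$ steps $+a$ and $a$ steps $-b$.

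After $p$ steps of the first kind and $p'$ of the second, the residue is congruent to $pA+p'B\in[0,c]$. A positive residue therefore equals $pA+p'B$, and larger positive residues are reached later.

Consider the part of the walk from residue $\underline r$ to residue $\bar r$. It gives $\bar r-\underline r=DA+D'B$ with integers $0\le D,D'\le V$. For each $u\in W$ it also gives $r_u-\underline r=p_uA+p'_uB$ with integers $0\le p_u\le D$ and $0\le p'_u\le D'$.

If $D\ge1$ and $e=\lfloor\log_2D\rfloor$, the $e+1$ numbers $1,2,\dots,2^{e-1},D-2^e+1$ add up to $D$, and their subset sums cover $0,\dots,D$. Multiply them by $A$, and do the same with $D'$ and $B$. The resulting numbers are the $\omega_t$. □

*Proof of Proposition 3.2.* Take a solution of (3)–(7). We show that $(x,z,y)\in P^+$. By Proposition 2.1(ii) we may assume that $z=v+\pi$. It then suffices to show that the point satisfies every inequality $\alpha x+\beta z+\gamma y\le\delta$ that holds at all saturated points.

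*Step 1: restating the goal.* Constraints (4) give $\sum_jv_j=\sum_u\lambda_uk_u$ and $\sum_j\pi_j=1$. Then (2), (6) and (7) give $\sum_jx_j=dy$. The saturated points satisfy the same equation, so after adding $\gamma/d$ to each $\alpha_j$ we may assume that $\gamma=0$.

By (2), (5) and (7), we can write $x_j=cv_j+\rho_j\pi_j$ with $\rho_j\in I=[\underline r,\bar r]$. Put

$$w_j=-(c\alpha_j+\beta_j),\qquad L_j(r)=\alpha_jr+\beta_j-\delta.$$

The inequality to be proved becomes

$$\sum_j\pi_jL_j(\rho_j)\le\sum_jw_jv_j. \tag{10}$$

Renumber $N$ so that $w_1\le\dots\le w_n$, and let $g(k)=w_1+\dots+w_k$. The least $w$-weight of a $k$-subset of $N\setminus\{j\}$ is $g(k)+(w_{k+1}-w_j)^+$. Validity at the saturated points therefore gives

$$L_j(r_u)\le g(k_u)+(w_{k_u+1}-w_j)^+,\qquad j\in N,\ 1\le u\le V. \tag{11}$$

*Step 2: a convex function.* Let $K=k_V$, and let $m$ be the number of negative terms among $w_1,\dots,w_{K+1}$. Put $\sigma=\min\{0,w_{K+1}\}$. On $\{0,\dots,K+1\}$, the function $G(k)=g(k)-g(m)$ is convex and nonnegative, and it vanishes at $m$. For $0\le k\le K$ define

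$$G_j(k)=G(k)+(w_{k+1}-w_j)^+-(\sigma-w_j)^+,\qquad \hat L_j(r)=L_j(r)-g(m)-(\sigma-w_j)^+.$$

The difference $G_j(k)-G(k)$ lies between $0$ and $w_{k+1}-\sigma$. In turn, $w_{k+1}-\sigma$ lies between $0$ and $w_{k+1}=G(k+1)-G(k)$. This is clear if $\sigma=0$, and otherwise $w_{k+1}\le\sigma<0$. With (11) we obtain

$$\hat L_j(r_u)\le G_j(k_u)\le\max\{G(k_u),G(k_u+1)\},\qquad1\le u\le V, \tag{12}$$

$$G(k)-(\sigma-w_{k+1})^+\ge\min\{G(k),G(k+1)\},\qquad0\le k\le K. \tag{13}$$

*Step 3: all levels of $W$ but one have large slack.* Let

$$M=\max\Big\{0,\ \max_{j\in N,\ r\in I}\hat L_j(r)\Big\},\qquad\theta=d/c>1,\qquad\mu=m/\theta.$$

Let $u^*$ be an element of $W$ nearest to $\mu$. We claim that

$$\min\{G(k_u),G(k_u+1)\}\ge4M,\qquad u\in W\setminus\{u^*\}. \tag{14}$$

We may assume that $M>0$ and $|W|\ge2$. Some affine function $\hat L_j$ is at least $M$ on the whole of $(-\infty,\underline r]$ or on the whole of $[\bar r,\infty)$. By (S2) and (12), any $\Delta$ consecutive levels in $\{1,\dots,V\}$ include a level $u'$ with

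$$\max\{G(k_{u'}),G(k_{u'}+1)\}\ge M.$$

Let $u\in W\setminus\{u^*\}$. By (S1), $|u-\mu|\ge9\Delta$.

Suppose that $u\ge\mu+9\Delta$. Choose $u'$ among the $\Delta$ integers in $(\mu,\mu+\Delta]$, which lie in $\{1,\dots,V\}$. Then

$$m\le k_{u'},\qquad k_{u'}+1\le m+2\Delta\theta,\qquad k_u\ge m+8\Delta\theta.$$

Since $G$ is nondecreasing to the right of $m$, we have $G(k_{u'}+1)\ge M$. Convexity and $G(m)=0$ give $G(k_u+1)\ge G(k_u)\ge4M$.

Suppose that $u\le\mu-9\Delta$. Choose $u'$ among the $\Delta$ integers in $[\mu-\Delta,\mu)$. They exceed $u$, and they are at most $V$ because $\mu\le(k_V+1)/\theta<V+1$. Then

$$k_{u'}+1\le m,\qquad k_{u'}\ge m-2\Delta\theta,\qquad k_u+1\le m-8\Delta\theta.$$

So $G(k_{u'})\ge M$, and convexity gives $G(k_u)\ge G(k_u+1)\ge4M$. This proves (14).

*Step 4: using constraints (4).* Write $k^*=k_{u^*}$, $r^*=r_{u^*}$ and $w^*=w_{k^*+1}$. Let $\tau$ be the point of $[\sigma-M,\sigma+M]$ nearest to $w^*$. We have the identity

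$$\sum_jw_jv_j=\sum_j\max\{w_j,\tau\}\,v_j-\sum_j(\tau-w_j)^+(v_j+\pi_j)+\sum_j(\tau-w_j)^+\pi_j.$$

By (4), the first sum on the right is at least $\sum_u\lambda_u\sum_{j\le k_u}\max\{w_j,\tau\}$. The second is at most $\sum_u\lambda_u\sum_{j\le k_u+1}(\tau-w_j)^+$. Hence

$$\sum_jw_jv_j\ge\sum_{u\in W}\lambda_u\big(g(k_u)-(\tau-w_{k_u+1})^+\big)+\sum_j(\tau-w_j)^+\pi_j.$$

Define

$$\Gamma_u=G(k_u)-(\tau-w_{k_u+1})^++(\tau-\sigma)^+,$$

$$\ell_j(r)=\hat L_j(r)+(\sigma-w_j)^+-(\tau-w_j)^++(\tau-\sigma)^+.$$

Since $\sum_u\lambda_u=\sum_j\pi_j=1$, inequality (10) will follow from

$$\sum_j\pi_j\ell_j(\rho_j)\le\sum_{u\in W}\lambda_u\Gamma_u. \tag{15}$$

The positive part is subadditive, so $\ell_j\le M+|\tau-\sigma|$ on $I$, and $\Gamma_u\ge G(k_u)-(\sigma-w_{k_u+1})^+$. With (13) and (14), this gives

$$\ell_j\le2M\ \text{ on }I,\qquad\Gamma_{u^*}\ge0,\qquad\Gamma_u\ge4M\ \text{ for }u\in W\setminus\{u^*\}. \tag{16}$$

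*Step 5: the level $u^*$.* We prove that

$$\ell_j(r^*)\le\Gamma_{u^*},\qquad j\in N. \tag{17}$$

This is equivalent to $\hat L_j(r^*)\le C_j$, where

$$C_j=G(k^*)-(\tau-w^*)^++(\tau-w_j)^+-(\sigma-w_j)^+.$$

We know that $\hat L_j(r^*)\le\min\{M,G_j(k^*)\}$. So it suffices to show that $C_j=G_j(k^*)$ or $C_j\ge M$.

*Case 1: $\tau=w^*$.* Then $C_j=G_j(k^*)$.

*Case 2: $\tau=\sigma+M<w^*$.* Since $\sigma<w^*\le w_{K+1}$, we have $\sigma=0$ and $k^*\ge m$. Thus $C_j=G(k^*)+(M-w_j^+)^+$.

If $w_j\ge w^*$, then $C_j=G(k^*)=G_j(k^*)$. If $w_j<w^*$, then $j\le k^*$, and $G(k^*)=\sum_{i=m+1}^{k^*}w_i\ge w_j^+$. Hence $C_j\ge M$.

*Case 3: $\tau=\sigma-M>w^*$.* Then $w^*<0$, so $k^*+1\le m$, and

$$C_j=G(k^*+1)-\tau+(\tau-w_j)^+-(\sigma-w_j)^+.$$

If $w_j\le w^*$, then $C_j=G(k^*+1)-\sigma=G_j(k^*)$.

If $w_j>w^*$, then $G(k^*+1)\ge(\sigma-w_j)^+$. This is trivial when $w_j\ge\sigma$. Otherwise $k^*+2\le j\le m$, and $G(k^*+1)=\sum_{i=k^*+2}^m(-w_i)\ge-w_j\ge\sigma-w_j$. Hence $C_j\ge-\tau\ge M$, and (17) is proved.

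*Step 6: using the digits.* Let $H(r)=\max\{0,\max_j\ell_j(r)\}$ and $H^*=H(r^*)$. The function $H$ is convex. By (16) and (17), $0\le H\le2M$ on $I$, and $H^*\le\Gamma_{u^*}$.

Let $D_0$ and $D_1$ be the sets of positions $t$ with $\varepsilon_{u^*t}=0$ and $\varepsilon_{u^*t}=1$, respectively. By (2), their total $\omega$-weights are $\bar r-r^*$ and $r^*-\underline r$. By (7),

$$\pi_j(\rho_j-r^*)=\sum_{t\in D_0}\omega_t\pi_{jt}-\sum_{t\in D_1}\omega_t(\pi_j-\pi_{jt}),$$

and both sums are nonnegative by (5).

Put $\eta=1-\lambda_{u^*}$. By (6), $\sum_j\pi_{jt}\le\eta$ for $t\in D_0$, and $\sum_j(\pi_j-\pi_{jt})\le\eta$ for $t\in D_1$. Therefore

$$\sum_j\pi_j(\rho_j-r^*)^+\le\eta(\bar r-r^*),\qquad\sum_j\pi_j(r^*-\rho_j)^+\le\eta(r^*-\underline r).$$

For $\rho\in I$, convexity gives

$$H(\rho)\le H^*+(2M-H^*)\left(\frac{(\rho-r^*)^+}{\bar r-r^*}+\frac{(r^*-\rho)^+}{r^*-\underline r}\right),$$

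where $0/0$ is read as $0$. Combining the last two displays with (16), we obtain

$$\sum_j\pi_j\ell_j(\rho_j)\le H^*+2\eta(2M-H^*)\le(1-\eta)H^*+4M\eta\le\sum_{u\in W}\lambda_u\Gamma_u.$$

This is (15). □
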